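\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[english]{babel}

\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\md}{\,{\rm d}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Satz}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Bem}[Thm]{Remark}
\newtheorem{Bsp}[Thm]{Example}

\title{Deterministic Income with Unknown Interest Rate Dynamics:\\ What Zero-Bond Prices Can Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We study a household that has a deterministic, non-decreasing cumulated income, cannot borrow, consumes at a rate of at most $\xi$, and maximises its expected discounted consumption. It observes zero-coupon bond prices but does not know the law of the interest rates. Let $\Gamma$ be the worst factor, over all models with a given integrable initial bond curve, by which the optimal value exceeds the value of the best deterministic plan. For the income $\mu t$, $\mu<\xi$, and a decreasing curve, $\Gamma=\xi/\mu$.

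We mix this plan with explicit barrier strategies, driven by the price of one annuity, and obtain a rule that is within the factor $2+\ln\Gamma$ of the optimum in every model. Conversely, for every income and every initial curve with $\Gamma\ge e$, no rule based on bond prices guarantees a factor below $\ln\Gamma-3\ln\ln\Gamma-5$. For a linear income and $\xi\downarrow\mu$, the best factor valid for all curves is $1+(\xi/\mu-1)/e$ to first order. By contrast, for strictly decreasing curves the usual practice of recomputing the plan has a worst-case factor of at least $\Gamma/4$. With larger factors, the logarithmic guarantee extends to stochastic incomes with a positive minimal rate and to independent surplus processes with ruin.

\vspace{6pt}\noindent
{\bf Key words:} optimal control, consumption, interest rate, zero-coupon bond, Vasicek model, model uncertainty, competitive analysis

\noindent{\it 2020 Mathematics Subject Classification:} Primary 93E20; Secondary 91G30, 68W27
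\end{abstract}

\section{Introduction}

Consumption and dividend problems with a stochastic interest rate are usually posed inside one fixed model for the rate, and even then they are hard to solve. Eisenberg \cite{E16} treats a household with a deterministic income in two ways. First she discounts with the time-zero prices of zero-coupon bonds. This gives a deterministic problem, which she solves explicitly for Vasicek bond prices. Then she keeps the discounting random. For a geometric Brownian motion the optimal strategy is again deterministic. For an Ornstein--Uhlenbeck short rate and a bounded consumption rate, the value function is described only as a viscosity solution. Unrestricted consumption is treated in \cite{E18}, and a Brownian surplus in \cite{E15,EKS,BDFG}.

The two treatments in \cite{E16} need very different information. Bond prices can be read off the market, whereas the law of future rates cannot. So how much of the optimal value of the stochastic problem can be secured from bond prices alone?

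We study this question for a linear reward and consumption rates bounded by $\xi$. The discount factor may be any non-negative adapted process under which a perpetuity has a finite price. Our benchmark is a household that knows the model and sees all of its information. The deterministic plan falls short of this benchmark by a factor whose worst value we call $\Gamma$. Let $\rho$ be the best factor that a rule can guarantee if it follows the bond market but knows no model. Our main result, Theorems \ref{upper} and \ref{lower}, is that
\[
\ln\Gamma-3\ln\ln\Gamma-5\;\le\;\rho\;\le\;\ln\Gamma+2
\]
for every non-decreasing deterministic income and every initial curve with $\Gamma\ge e$. Thus, for large $\Gamma$, the cost of not knowing the model is the logarithm of the cost of not reacting to the market. The upper bound holds for all $\Gamma$, and it is attained up to an additive constant in Example \ref{bsp}. The rule behind it needs no Hamilton--Jacobi--Bellman equation. Theorem \ref{small} settles the opposite regime, where $\xi$ is close to a constant income rate. To first order, bond prices then remove exactly the share $1-1/e$ of the worst-case loss over all curves.

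The closest earlier work comes from two other fields. In commodity storage, the plan computed from forward prices is called the intrinsic policy, and recomputing it as prices move gives the rolling intrinsic policy. The latter performs well in numerical studies, see Lai, Margot and Secomandi \cite{LMS} and Secomandi \cite{Sec}. We show that its worst case for our problem is still of order $\Gamma$ when the initial curve is strictly decreasing. For swing options in a known general model see Bender and Dokuchaev \cite{BD}, and for price bounds under model uncertainty see Hobson and Neuberger \cite{HN}.

In competitive analysis, El-Yaniv, Fiat, Karp and Turpin \cite{EFKT} obtain a ratio of order $\ln(M/m)$ for selling a stock at prices in a known interval $[m,M]$; Sun et al.\ \cite{Sun} allow rate constraints. We borrow from this literature the logarithmic mixture of thresholds, the sequence of rising offers, and the averaging argument of Yao \cite{Yao}. That a forecast of the total value can turn a linear ratio into a logarithmic one was shown, for online fair division, by Banerjee et al.\ \cite{BGGJ}. Theorem \ref{small} uses the threshold function of Mehta et al.\ \cite{MSVV} and the hard distribution of Bergemann and Schlag \cite{BS}. These results do not apply directly here, because a discount factor has no a priori range, not even in the Vasicek model. The new step is to measure it against an annuity whose coupon is the reciprocal of the cumulated income. The bound on the consumption rate then takes the place of the price range.

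Section \ref{sec:model} introduces the barrier strategies and Section \ref{sec:main} proves the main results. Section \ref{sec:simple} examines simpler rules, in particular in the two stochastic models of \cite{E16}. Section \ref{sec:income} treats a stochastic income.

\section{Consumption under an Unknown Discounting Process}\label{sec:model}

Let $A_t$ denote the initial capital plus the income received up to time $t$. We assume that $A$ is deterministic, right-continuous and non-decreasing, with $A_0\ge0$ and $A_t>0$ for $t>0$. The basic case is $A_t=x+\mu t$.

A \emph{model} is a filtered probability space, satisfying the usual conditions, with a progressively measurable discount factor $D\ge0$. For a short rate $r$ one has $D_t=\exp(-\int_0^tr_s\md s)$. Put
\[
P(T)=\mE[D_T],\qquad P_t(T)=\mE[D_T\mid\F_t]\quad(T\ge t),\qquad \Pi=\int_0^\infty P(T)\md T ,
\]
where $P_t(T)$ is chosen jointly measurable. If $D_t>0$, then $P_t(T)/D_t$ is the price at time $t$ of the zero-coupon bond with maturity $T$. Throughout, the \emph{initial curve} $P$ is c\`adl\`ag and $0<\Pi<\infty$. A finite horizon corresponds to a curve that eventually vanishes.

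A strategy $C_t=\int_0^tc_s\md s$ is \emph{admissible} if $c$ is progressively measurable, $0\le c\le\xi$ and $C_t\le A_t$ for all $t$. Its return and the optimal value are
\[
V^C=\mE\int_0^\infty D_tc_t\md t,\qquad V=\sup_CV^C .
\]
Integrals without limits are taken over $(0,\infty)$.

A \emph{plan} is a deterministic admissible strategy. Its return $\int Pc\md t$ depends only on the initial curve. By weak$^*$ compactness in $L^\infty$ there is an optimal plan $\bar C$. Denote its return by $\bar V>0$ and set
\[
\Gamma:=\frac{\xi\Pi}{\bar V}\ge1 .
\]
Every model satisfies $\bar V\le V\le\xi\Pi=\Gamma\bar V$, and Proposition \ref{gbm} shows that the factor $\Gamma$ cannot be reduced. For $A_t=x+\mu t$ with $0<\mu\le\xi$, the plan $c\equiv\mu$ gives $\Gamma\le\xi/\mu$. Equality holds if $x=0$ and $P$ is non-increasing.

\begin{Def}
Fix $A$, $\xi$ and $P$. A \emph{zero-bond rule} $R$ determines $C_t$ as a measurable function of the observed prices $\{P_s(T):s\le t,\ T\ge s\}$. The function is the same in all models, and it has to yield an admissible strategy in each of them. Its \emph{loss factor} is the supremum of $V/V^R$ over all models with initial curve $P$. The infimum of the loss factors of all zero-bond rules is denoted by $\rho=\rho(A,\xi,P)$.
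\end{Def}

Randomised rules bring no advantage, since admissible strategies form a convex set and the return is linear.

\subsection{The Barrier Strategies and Their Properties}

Consider the annuity that pays at the rate $1/A_T$ at time $T$. Its discounted price is
\begin{equation}\label{Y}
Y_t=\int_t^\infty\frac{P_t(T)}{A_T}\md T=\mE\Big[\int_t^\infty\frac{D_T}{A_T}\md T\,\Big|\,\F_t\Big],\qquad t>0 .
\end{equation}
It is finite, as $\mE[Y_t]\le\Pi/A_t$. If $\ell\ge0$ is progressively measurable and $L_t=\int_0^t\ell_s\md s$, Tonelli's theorem gives
\begin{equation}\label{hardy}
\mE\int Y_t\ell_t\md t=\mE\int D_t\frac{L_t}{A_t}\md t .
\end{equation}

For $\theta>0$ let $B^\theta=\{(t,\omega):D_t>\theta Y_t\}$. This is the set where the annuity costs less than $1/\theta$. The \emph{barrier strategy} $C^\theta$ consumes as fast as possible on $B^\theta$ and nothing elsewhere:
\begin{equation}\label{barrier}
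N_t=\xi\int_0^t\one_{B^\theta}\md s,\qquad S_t=\sup_{s\le t}(N_s-A_s)^+,\qquad C^\theta_t=N_t-S_t .
\end{equation}
Write $c^\theta$ for its rate and $V^\theta$ for its return. It has three properties.

\begin{enumerate}
\item[(a)] $C^\theta$ is admissible and $c^\theta\le\xi\one_{B^\theta}$. Indeed, $S_0=0$ and $S\ge N-A$. Since $A$ is non-decreasing, $0\le S_{t'}-S_t\le N_{t'}-N_t$ for $t<t'$.
\item[(b)] $c^\theta=\xi\one_{B^\theta}$ almost everywhere on $\{C^\theta<A\}$. Indeed, if $N_t-A_t<S_t$, then $S$ is constant on a right neighbourhood of $t$.
\item[(c)] Every admissible $L$ whose rate vanishes outside $B^\theta$ satisfies $L\le C^\theta$. Indeed, $N-L$ is non-negative, non-decreasing and at least $N-A$, so $N-L\ge S$.
\end{enumerate}

\begin{Satz}\label{three}
In every model, for every admissible $C$ and every $\theta>0$,
\begin{align}
\mE\int Y_tc_t\md t&\le\Pi,\label{low}\\
\mE\int Y_tc_t\one_{B^\theta}\md t&\le V^\theta/\theta,\label{mid}\\
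\xi\,\mE\int(D_t-\xi Y_t)^+\md t&\le V^\xi.\label{top}
\end{align}
Here $V^\xi$ is the return of the barrier strategy with $\theta=\xi$.
\end{Satz}

\begin{proof}
Inequality \eqref{low} follows from \eqref{hardy} and $C\le A$.

For \eqref{mid} put $\ell=c\one_{B^\theta}$. By (c) we have $L\le C^\theta$. Using \eqref{hardy} twice and then (a),
\[
\mE\int Y\ell\md t\le\mE\int Yc^\theta\md t\le\frac1\theta\,\mE\int Dc^\theta\md t .
\]

For \eqref{top} we claim that, almost everywhere,
\[
\xi(D-\xi Y)^+\le(D-\xi Y)c^\xi+\xi D\,\frac{C^\xi}{A}.
\]
Both terms on the right are non-negative by (a). Where $C^\xi<A$, the first one equals the left-hand side by (b). Where $C^\xi=A$, the second one is $\xi D$. This proves the claim. By \eqref{hardy}, the expected integral of the right-hand side is
\[
V^\xi-\xi\,\mE\int Yc^\xi\md t+\xi\,\mE\int Yc^\xi\md t=V^\xi,
\]
where all terms are finite by \eqref{low}.
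\end{proof}

\section{The Optimal Loss Factor for Zero-Bond Rules}\label{sec:main}

\subsection{The Upper Bound}

Divide the income and the bound $\xi$ proportionally among several accounts. One account follows the optimal plan, and the others follow barrier strategies:
\begin{equation}\label{rule}
\hat C=\frac1{2+\ln\Gamma}\Big(\bar C+\int_{\xi/\Gamma}^{\xi}C^\theta\,\frac{{\rm d}\theta}\theta+C^\xi\Big).
\end{equation}
The weights add up to one, so $\hat C$ is admissible. After time zero, its only input is the price of the annuity \eqref{Y}. In particular, it is a zero-bond rule.

\begin{Thm}\label{upper}
In every model, $V\le(2+\ln\Gamma)\,V^{\hat C}$. Hence $\rho\le2+\ln\Gamma$.
\end{Thm}

\begin{proof}
For $0<\theta_0\le\xi$ we have, pointwise,
\[
D=\min(D,\theta_0Y)+\int_{\theta_0}^\xi Y\one_{B^\theta}\md\theta+(D-\xi Y)^+ .
\]
Multiply by an admissible rate $c\le\xi$, integrate, and apply Proposition \ref{three} to the three terms. This gives
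\begin{equation}\label{master}
V\le\theta_0\Pi+\int_{\theta_0}^\xi V^\theta\,\frac{{\rm d}\theta}\theta+V^\xi .
\end{equation}
For $\theta_0=\xi/\Gamma$ the first term is $\bar V$, and the right-hand side is $(2+\ln\Gamma)V^{\hat C}$.
\end{proof}

\begin{Bem}
For $A_t=x+\mu t$ with $0<\mu\le\xi$, one may take $\theta_0=\mu$ in \eqref{master} and replace $\bar C$ by the constant rate $\mu$. The resulting rule involves no optimisation and has a loss factor of at most $2+\ln(\xi/\mu)$.

The first problem in \cite{E16} has a horizon $T$, at which the remaining wealth is paid out. This adds at most $A_T\mE[D_T]$ to the value, and that amount is earned by consuming nothing before $T$. One more account therefore gives the factor $3+\ln\Gamma$, with $\Gamma$ computed from the curve cut off at $T$.
\end{Bem}

\subsection{The Lower Bound}

We use the following \emph{cell models}. Take disjoint bounded intervals $J_i=[s_i,s_i')$, called cells, and independent variables $M_i\ge0$ with mean one. The variable $M_i$ becomes known at time $s_i$. Put $D_t=P(t)M_i$ on $J_i$ and $D_t=P(t)$ outside the cells. The initial curve is $P$. Moreover, $P_t(T)=P(T)$ unless $t$ and $T$ lie in the same cell. Thus bond prices say nothing about the laws of the $M_i$ in future cells.

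\begin{Thm}\label{lower}
For all $A$, $\xi$ and $P$ with $\Gamma\ge e$,
\[
\rho\ge\ln\Gamma-3\ln\ln\Gamma-5 .
\]
\end{Thm}

\begin{proof}
Put $Q=\ln\Gamma-3\ln\ln\Gamma-2$. We may assume $\ln\Gamma\ge3$ and $Q>0$, since otherwise the claim is trivial. Let $\varepsilon=1/\ln\Gamma$. The \emph{mass} of an interval is the integral of $P$ over it.

\medskip\noindent$\bullet$ \emph{Windows.} For $\alpha>0$ and $j\in\mathbb Z$ let
\[
a_j=\alpha\varepsilon^{-j},\qquad I_j=\{t:a_j\le A_t<e^\varepsilon a_j\}.
\]
The windows $I_j$ are disjoint intervals. Denote their masses by $m_j$. If $\ln\alpha$ is uniform on $[0,\ln(1/\varepsilon))$, each $t>0$ lies in a window with probability $\varepsilon/\ln(1/\varepsilon)$. Hence we can fix $\alpha$ and finitely many windows of positive mass such that
\[
m:=\sum_jm_j\ge\frac{\varepsilon\Pi}{2\ln(1/\varepsilon)} .
\]
Only these windows are used below. Define
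\[
n=\Big\lfloor\Big(\frac{\varepsilon\xi m}{2\bar V}\Big)^{1/2}\Big\rfloor .
\]
From $\ln u\le u-1$ we obtain
\begin{equation}\label{n}
2\ln(n+1)-1\ge\ln\frac{\varepsilon^2\Gamma}{4\ln(1/\varepsilon)}-1\ge Q .
\end{equation}
In particular $n\ge1$. With $v=\xi m/(2n^2)$ we have $\bar V\le\varepsilon v$.

\medskip\noindent$\bullet$ \emph{The models.} Starting at the left end of $I_j$, mark off consecutive half-open intervals $I_{j,n},I_{j,n-1},\dots,I_{j,1}$, in this order. The \emph{stage} $I_{j,k}$ is given the mass $m_j/(2k^2)$. Since $\sum_k1/(2k^2)<1$, the stages fit into $I_j$ and are bounded. Let
\[
z_{j,k}=\frac{\xi m_j}{2k^2a_j}.
\]
Split each stage into finitely many cells of length at most $h$. For a cell $J_i\subset I_{j,k}$ put
\[
p_i=\min\Big\{1,\ h+\sup_{J_i}P/z_{j,k}\Big\},
\]
and let the $\tilde M_i$ be independent, equal to $1/p_i$ with probability $p_i$ and to $0$ otherwise.

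Every vector $K=(K_j)$ with entries in $\{1,\dots,n\}$ defines a cell model. Call the stage $I_{j,k}$ \emph{active} if $k\ge K_j$. Take $M_i=\tilde M_i$ in active stages and $M_i=1$ in the others. Then
\begin{equation}\label{dom}
D_t\le P(t)+\sum_{j,k}z_{j,k}\,\one_{\{K_j\le k\}}\one_{I_{j,k}}(t).
\end{equation}
We average over these models. Let the $K_j$ be independent of each other and of the $\tilde M_i$, with $\mP[K_j\le k]=k^2/n^2$.

\medskip\noindent$\bullet$ \emph{The return of a zero-bond rule.} Fix a rule $R$. Let $q_{j,k}$ be the amount that it consumes in $I_{j,k}$ when $K_j$ is replaced by $1$. This variable is independent of $K_j$, and admissibility gives $\sum_kq_{j,k}\le e^\varepsilon a_j$. On $\{K_j\le k\}$ the replacement changes no bond price before the end of $I_{j,k}$. On this event, therefore, the rule does consume $q_{j,k}$ in $I_{j,k}$.

Each path of an admissible strategy is a plan, so $\int Pc\md t\le\bar V$. By \eqref{dom}, the average of $V^R$ over the models is at most
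\begin{equation}\label{uninformed}
\bar V+\sum_{j,k}z_{j,k}\frac{k^2}{n^2}\,\mE[q_{j,k}]\le\bar V+e^\varepsilon\,\frac{\xi m}{2n^2}\le(\varepsilon+e^\varepsilon)v .
\end{equation}

\medskip\noindent$\bullet$ \emph{The optimal value.} Fix $K$. In the window $I_j$ consume only during the last active stage, $I_{j,k}$ with $k=K_j$. There, consume at the rate $(1-\varepsilon)\xi$ on the cells with $M_i>0$, for a total time of at most $a_j/\xi$. This is admissible, because $(1-\varepsilon)\sum_{i\le j}a_i\le a_j\le A_t$ on $I_j$.

Without the time limit, the stage would return $(1-\varepsilon)\xi m_j/(2k^2)$. Let $\Lambda$ be the total length of its cells with $M_i>0$. As $h\to0$,
\[
\mE[\Lambda]\to\int_{I_{j,k}}\min\{1,P/z_{j,k}\}\md t\le\frac{a_j}\xi,\qquad {\rm Var}[\Lambda]\le h\,\mE[\Lambda]\to0 .
\]
So $\mE[(\Lambda-a_j/\xi)^+]\to0$. On the stage, $D$ is bounded uniformly in $h$ by \eqref{dom}. Hence the cost of the time limit tends to zero.

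There are finitely many $K$. As $h\to0$, the average of $V$ is therefore asymptotically at least
\[
(1-\varepsilon)\frac{\xi m}2\sum_{k=1}^n\frac{2k-1}{n^2}\cdot\frac1{k^2}=(1-\varepsilon)\,v\sum_{k=1}^n\frac{2k-1}{k^2}.
\]
The inequality $2\ln(1+1/k)\le2/k-1/k^2+2/(3k^3)$ yields
\begin{equation}\label{sum}
\sum_{k=1}^n\frac{2k-1}{k^2}\ge2\ln(n+1)-1 .
\end{equation}

\medskip\noindent$\bullet$ \emph{Conclusion.} The loss factor of $R$ is at least the quotient of the two averages. By \eqref{n}, \eqref{uninformed} and \eqref{sum}, it is at least
\[
\frac{1-\varepsilon}{\varepsilon+e^\varepsilon}\,Q\ge(1-3\varepsilon)Q\ge Q-3 .\qedhere
\]
\end{proof}

\begin{Bem}[Short rate models]
The jumps and zeros of $D$ are not essential. Let $P$ be positive and continuously differentiable with $P(0)=1$. Then the lower bound also holds among models with a continuous short rate that are driven by one Brownian motion $W$.

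To see this, choose smooth functions $0\le\varphi_i<1$ with compact support in the interior of $J_i$, and put
\[
D'_t=P(t)\big(1+\varphi_i(t)(M_i-1)\big)\quad\text{on }J_i .
\]
Realise $\tilde M_i$ as a function of the increment of $W$ over the part of $J_i$ before that support. Then $D'$ is positive, continuously differentiable and adapted, and it has the initial curve $P$. It satisfies \eqref{dom}, and the proof of \eqref{uninformed} is unchanged. The informed household now waits in each cell until $M_i$ is known. As $\varphi_i\to1$ almost everywhere, its return converges to the previous one by dominated convergence.
\end{Bem}

\begin{Bsp}\label{bsp}
Theorem \ref{upper} is sharp up to an additive constant. Let $A\equiv1$, $\xi=1$, $\gamma\ge2$ and $0<\eta<1$. Let $P$ equal $1$ on $[0,1)$, $\eta$ on $[1,1+(\gamma-1)/\eta)$, and $0$ afterwards. Then $\bar V=1$ and $\Gamma=\Pi=\gamma$.

Repeat the construction with one window and $n=\lfloor\sqrt{\Gamma/2}\rfloor$. Give the stage $k$ the mass $n^2/k^2$ and put $z_k=n^2/k^2$. The first stage, $k=n$, is $[0,1)$ and is always active. So \eqref{dom} holds with $\eta$ in place of $P(t)$, and every rule earns at most $1+\eta$ on average. The informed household can use the full rate $\xi$. By \eqref{sum}, it earns on average at least $\ln\Gamma-\ln2-1$ in the limit $h\to0$. For small $\eta$ we obtain
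\[
\ln\Gamma-2\le\rho\le\ln\Gamma+2 .
\]
\end{Bsp}

\subsection{$\xi$ Close to $\mu$}

Let $A_t=x+\mu t$ with $0<\mu<\xi$, and put $\kappa=\xi/\mu$, $\delta=\xi-\mu$ and $t_0=x/\delta$. For $\kappa$ near one, the plan has a better guarantee than \eqref{rule}. To improve on the plan we look at the forgone consumption $d=\xi-c$, which we call the saving. A strategy is admissible exactly if
\[
0\le d\le\xi\qquad\text{and}\qquad\int_0^td_s\md s\ge\delta(t-t_0)\quad\text{for all }t .
\]
Its return is $\xi\Pi$ minus the \emph{cost} $\mE\int Dd\md t$. Every date after $t_0$ thus creates a demand, which may be covered in advance.

\begin{Thm}\label{small}
For $A_t=x+\mu t$, $\kappa>1$ and every initial curve,
\[
\rho\le1+\frac{\kappa(\kappa-1)}e .
\]
For $x=0$ and $P=\one_{[0,1)}$ we have $\Gamma=\kappa$ and $\rho=1+(\kappa-1)/e+o(\kappa-1)$ as $\kappa\downarrow1$.
\end{Thm}

\begin{proof}
$\bullet$ \emph{The rule.} Let $\phi(w)=(1-e^{w-1})^+$ and $F(w)=\int_0^w\phi(u)\md u$. For $w\ge0$,
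\begin{equation}\label{phi}
F(w)\le1/e,\qquad F(w)+(1-w)^+=\phi(w)+1/e\le1 .
\end{equation}
Fix $h,\beta>0$ and $n\in\mathbb N$. Put $t_i=t_0+ih$ and $J_i=[t_i,t_{i+1})$ for $1\le i\le n$. The process
\[
p^i_t=\frac1h\int_{J_i}P_t(T)\md T,\qquad t\le t_i,
\]
is a martingale, and we take a c\`adl\`ag version.

For $t<t_i$ the rule saves for the block $J_i$ at the rate $d^i_t$, where
\[
d^i_t=\frac{\mu\,e^{\beta v^i_t}}{1+\sum_{l:\,t_l>t}e^{\beta v^l_t}},\qquad v^i_t=p^i_t\,\phi(w^i_t)-D_t,\qquad w^i_t=\frac1{\delta h}\int_0^td^i_s\md s .
\]
This is a system of ordinary differential equations for the $w^i$. On each path its right-hand side is bounded, measurable in $t$ and Lipschitz in $w$. It therefore has a unique solution, which depends only on past bond prices. Write $p^i$ and $w^i$ for the values at $t_i$.

In addition, the rule saves at the rate $\delta(1-w^i)^+$ during $J_i$, and at the rate $\delta$ during $O=[t_0,t_1)\cup[t_{n+1},\infty)$. The total rate $d$ is at most $\mu+\delta=\xi$, and every demand is covered in time. So the rule is admissible.

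\medskip\noindent$\bullet$ \emph{Its cost.} For $t<t_n$ let $g_t$ be the maximum of $0$ and of the $v^i_t$ with $t_i>t$. Put $G=\mE\int_0^{t_n}g_t\md t$, which is finite. A distribution on at most $n+1$ points has entropy at most $\ln(n+1)$, so
\[
\sum_{i:\,t_i>t}d^i_tv^i_t\ge\mu g_t-\mu\ln(n+1)/\beta .
\]
The number $\eta=\mu t_n\ln(n+1)/\beta+\delta\int_OP\md t$ does not depend on the model. It can be made arbitrarily small by choosing $h$, $n$ and $\beta$ in this order.

The martingale property gives $\mE\int_0^{t_i}p^i_t\phi(w^i_t)d^i_t\md t=\delta h\,\mE[p^iF(w^i)]$. Hence
\[
0\le\sum_i\mE\int_0^{t_i}D_td^i_t\md t\le\delta h\sum_i\mE[p^iF(w^i)]-\mu G+\mu t_n\ln(n+1)/\beta .
\]
Put $\Sigma=\delta h\sum_i\mE[p^i\phi(w^i)]$. Using \eqref{phi} and $h\sum_i\mE[p^i]\le\Pi$, we conclude that
\begin{equation}\label{cost}
\mu G\le\frac{\delta\Pi}e+\eta,\qquad \mE\int Dd\md t\le\Sigma+\frac{\delta\Pi}e-\mu G+\eta\le\delta\Pi+\eta .
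\end{equation}

\medskip\noindent$\bullet$ \emph{The cost of any strategy.} An admissible $d^*$ has saved at least $i\delta h$ by time $t_i$. Split its first $n\delta h$ units of saving into consecutive parts $d^{*,i}$ of size $\delta h$. The part $d^{*,i}$ is completed by time $t_i$. For $t<t_i$ we have $D_t\ge p^i_t\phi(w^i_t)-g_t$. Since $\phi(w^i_t)$ is non-increasing in $t$,
\[
\mE\int_0^{t_i}p^i_t\phi(w^i_t)d^{*,i}_t\md t=\mE\Big[p^i\int_0^{t_i}\phi(w^i_t)d^{*,i}_t\md t\Big]\ge\delta h\,\mE[p^i\phi(w^i)] .
\]
Thus $d^*$ costs at least $\Sigma-\xi G$. With \eqref{cost}, our rule $R$ satisfies
\[
V-V^R\le\frac{\delta\Pi}e+\delta G+\eta\le\kappa\Big(\frac{\delta\Pi}e+\eta\Big),\qquad V^R\ge\mu\Pi-\eta .
\]
Letting $\eta\to0$ proves the upper bound.

\medskip\noindent$\bullet$ \emph{The lower bound.} Let $x=0$, $P=\one_{[0,1)}$ and, by scaling, $\mu=1$. Fix $n$ and suppose $3(n+1)\delta<1$. For $k=0,\dots,n$ put $u_k=e^{k/n-1}$, and let the stage $k$ be $[3k\delta,3(k+1)\delta)$. In the model with index $K$, the stages $k\le K$ are split into cells of length at most $h$. On these cells $M_i=1\pm u_k$ with equal probabilities. Elsewhere $D=P$. Average over $K\in\{0,\dots,n\}$ with $\mP[K\ge k]=e^{-k/n}$.

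A rule has to save $\delta$ units by time $1$. Let $q_k$ be the part of its first $\delta$ units that it saves in the stage $k$ when $K=n$. As in the proof of Theorem \ref{lower}, it saves the same part there whenever $K\ge k$. Its average cost is therefore at least
\[
\delta-\sum_ku_k\,\mP[K\ge k]\,\mE[q_k]\ge\delta(1-1/e),
\]
and its average return is at most $1+\delta/e$.

A household that knows $K$ saves at the rate $\delta$ until the end of the stage $K$. It saves $\delta$ further units, at the rate $1$, on the cells of that stage with $M_i=1-u_K$. It then needs no more saving before time $1$. The total length of those cells tends to $3\delta/2$ in probability as $h\to0$. On the exceptional event that it is below $\delta$, the household keeps saving at the rate $\delta$. In the limit its return is at least $1+\delta u_K-3(n+1)\delta^2$.

Finally, $\mE[u_K]=\big(1+n(1-e^{-1/n})\big)/e$. Therefore
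\[
\liminf_{\delta\downarrow0}\frac{\rho-1}\delta\ge\frac{n(1-e^{-1/n})}e,
\]
and it remains to let $n\to\infty$.
\end{proof}

\section{Plans and Other Simple Rules}\label{sec:simple}

We now show that the more obvious uses of the available information lose a factor of order $\Gamma$. In each case the optimal value is bounded from below by \eqref{top}.

\subsection{Discounting with a Geometric Brownian Motion}

Let $\mathcal E_t=\exp(\sigma W_t-\sigma^2t/2)$ for a Brownian motion $W$, and let $D_t=P(t)\mathcal E_t$. For an exponential curve this is the model in which \cite{E16} finds a plan to be optimal. We change only the information: for some $h>0$, let $\F_t$ be generated by $W$ up to time $t+h$.

\begin{Satz}\label{gbm}
For all $A$, $\xi$ and $P$, the optimal plan has the loss factor $\Gamma$. No rule that uses only the initial curve and the realised discount factors $\{D_s:s\le t\}$ has a smaller one.
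\end{Satz}

\begin{proof}
In the model above, such a rule is adapted to the filtration of $W$. Hence, for every $T$,
\[
\mE\int_0^TD_tc_t\md t=\mE\Big[\mathcal E_T\int_0^TP(t)c_t\md t\Big]\le\bar V .
\]
On the other hand, $Y_t=\mathcal E_tZ_t$ with $Z_t$ independent of $\mathcal E_t$. By Brownian scaling, $Z_t$ has the law of
\[
\int_0^\infty\frac{P(t+u)}{A_{t+u}}\;\psi\big(\sigma^2(u\wedge h)\big)\md u,\qquad\psi(y)=e^{W_y-y/2}.
\]
Almost surely $\psi$ is bounded and vanishes at infinity. So $Z_t\to0$ in probability as $\sigma\to\infty$, and
\[
\mE[(D_t-\xi Y_t)^+]=\mE[(P(t)-\xi Z_t)^+]\to P(t).
\]
By \eqref{top} and Fatou's lemma, $V\to\xi\Pi=\Gamma\bar V$.
\end{proof}

\subsection{The Ornstein--Uhlenbeck Short Rate}

Let $A_t=x+\mu t$ with $0<\mu<\xi$, and let ${\rm d}r_t=a(\tilde b-r_t)\md t+\tilde\sigma\md W_t$ with $a,\tilde\sigma>0$, in its natural filtration. Put $b=\tilde b-\tilde\sigma^2/(2a^2)$ and $s=\tilde\sigma/\sqrt{2a^3}$, and assume $b>0$. The bond prices are $P_t(t+u)/D_t=e^{f(r_t,u)}$, see \cite{E16}, where
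\[
f(r,u)=-bu-\frac{r-b}a(1-e^{-au})-\frac{s^2}2(1-e^{-au})^2 .
\]
The set $B^\theta$ is $\{r_t>r_\theta(t)\}$, where $r_\theta(t)$ is the unique root $r$ of
\[
\theta\int_0^\infty\frac{e^{f(r,u)}}{x+\mu(t+u)}\md u=1 .
\]
So $C^\theta$ has the form conjectured in \cite{E16} for the optimal strategy, except that its barrier for the rate depends on time. The plan can be as bad in this model as in any other.

\begin{Satz}
For $x=0$, the supremum of $V/\bar V$ over all Vasicek models with $b>0$ is $\xi/\mu$.
\end{Satz}

\begin{proof}
We know that $V/\bar V\le\xi/\mu$. Take $r_0=b$. Then $P$ is decreasing and $\bar V=\mu\Pi$. Keep $b$ and $s$ fixed and let $a\to\infty$. Then $P(t)/\Pi\to be^{-bt}$ for $t>0$, with the majorant $be^{s^2/2-bt}$.

Let $T\ge t$. Under the measure with density $D_T/P(T)$, the variable $r_t$ is normal, with the unchanged standard deviation $\nu_t=as\sqrt{1-e^{-2at}}$. Its mean $m(t,T)$ satisfies
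\[
m(t,t)-m(t,T)={\rm Cov}\Big(r_t,\int_t^Tr_u\md u\Big)=\nu_t\,\Delta(t,T),\qquad\Delta(t,T)=\frac{\nu_t}a\big(1-e^{-a(T-t)}\big).
\]
For $T>t>0$ we have $\Delta(t,T)\to s$. Restrict the expectation to the event $\{r_t>m(t,t)-s\nu_t/2\}$. With the standard normal distribution function $\Phi$, this gives
\[
\mE[(D_t-\xi Y_t)^+]\ge P(t)\,\Phi(s/2)-\xi\int_t^\infty\frac{P(T)}{\mu T}\,\Phi\big(s/2-\Delta(t,T)\big)\md T .
\]
By \eqref{top} and Fatou's lemma,
\[
\liminf_{a\to\infty}\frac V\Pi\ge\xi\int\Big(be^{-bt}\Phi(s/2)-\xi\,\Phi(-s/2)\int_t^\infty\frac{be^{-bT}}{\mu T}\md T\Big)^+\md t .
\]
The right-hand side tends to $\xi$ as $s\to\infty$, by monotone convergence.
\end{proof}

\subsection{Recomputing the Plan}

The rolling plan always follows an optimal plan for the current wealth and the current curve $P_t(\cdot)$. Ties are broken by a fixed measurable function of these data.

\begin{Satz}
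If $P$ is strictly decreasing, the rolling plan has a loss factor of at least $\Gamma/4$.
\end{Satz}

\begin{proof}
Take the cell model with the cells $[ih,(i+1)h)$, $i\ge0$. For $H>1$, let $M_i$ take the values $1/H$, $1$ and $H$ with the probabilities $\frac12$, $\frac12-\frac1{2H}$ and $\frac1{2H}$. The curve changes only at the times $ih$, and the plan is recomputed then.

If $M_i\ge1$, the current curve is strictly decreasing. The unique optimal plan is then to consume as fast as possible, whether $M_i=1$ or $M_i=H$. So the rolling plan is a function of the indicators $\one_{\{M_i\ge1\}}$. Given these, each $M_i$ has a mean of at most $2$. Its return is therefore at most $2\,\mE\int Pc\md t\le2\bar V$.

Put $y(t)=\int_t^\infty P(T)/A_T\md T$. Then $Y_t\le y(t)+H\big(y(t)-y(t+h)\big)$. Keeping only the event $M_i=H$ in \eqref{top}, we get
\[
\liminf_{h\to0}V\ge\frac\xi2\int\Big(P(t)-\frac{\xi y(t)}H\Big)^+\md t .
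\]
This tends to $\xi\Pi/2=\Gamma\bar V/2$ as $H\to\infty$.
\end{proof}

\section{Stochastic Income}\label{sec:income}

\subsection{Income with a Minimal Rate}

Now let $A$ be adapted and right-continuous, and assume only that $A_t-\mu t$ is non-negative and non-decreasing for a known $\mu\in(0,\xi)$. The law of $A$ is unknown, and $A$ may depend on the interest rates in any way. Put $\kappa=\xi/\mu$ and replace \eqref{Y} by
\[
Y_t=\int_t^\infty k(t,T)P_t(T)\md T,\qquad k(t,T)=\frac1{A_t+\mu(T-t)} .
\]
Define $C^\theta$ by \eqref{barrier}. With $\theta_0=\mu/(1+\ln\kappa)$, let
\[
\tilde C_t=\frac1{2+\ln(\xi/\theta_0)}\Big(\mu t+\int_{\theta_0}^\xi C^\theta_t\,\frac{{\rm d}\theta}\theta+C^\xi_t\Big).
\]
This strategy uses only the bond prices and the income observed so far.

\begin{Satz}
For every such income and every model,
\[
V\le\big(2+\ln\kappa+\ln(1+\ln\kappa)\big)V^{\tilde C}.
\]
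\end{Satz}

\begin{proof}
The properties (a)--(c) hold path by path. Identity \eqref{hardy} becomes
\[
\mE\int Y_t\ell_t\md t=\mE\int D_T\,\mathcal K_T(L)\md T,\qquad\mathcal K_T(L)=\int_0^Tk(t,T)\md L_t .
\]
The kernel is positive and non-increasing in $t$. Integration by parts shows that $L\le L'$ implies $\mathcal K_T(L)\le\mathcal K_T(L')$. This is all that the proof of \eqref{mid} needs.

Next, $k(t,T)\ge1/A_T$, so $\mathcal K_T(C^\xi)\ge1$ whenever $C^\xi_T=A_T$. The proof of \eqref{top} therefore works with $\mathcal K(C^\xi)$ in place of $C^\xi/A$.

Finally, an admissible $C$ satisfies $k(t,T)\le1/\max(C_t,\mu T)$ and $C_T\le\xi T$. Hence
\[
\mathcal K_T(C)\le\int_0^{\xi T}\frac{{\rm d}u}{\max(u,\mu T)}=1+\ln\kappa .
\]
Thus \eqref{master} holds with the first term $\theta_0(1+\ln\kappa)\Pi=\mu\Pi$, which is the return of $c\equiv\mu$.
\end{proof}

The income $\mu t$ is a special case. By Theorem \ref{lower}, the leading term $\ln\kappa$ cannot be improved.

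\subsection{Independent Surplus with Ruin}

Let $X$ be a c\`adl\`ag surplus process with a known law and $X_0=x>0$, independent of $\F_\infty$. Dividends are paid at a rate in $[0,\xi]$ until the ruin time $\tau=\inf\{t:X_t<C_t\}$. They may depend on the past of $X$ as well as on $\F_t$. Denote the optimal value by $V_X$. Assume that $A_t:=\mE[\sup_{s\le t}X_s]$ is finite, and form $\Gamma$ and $\hat C$ with this deterministic income.

\begin{Satz}
For $\lambda\in(0,1)$ let $p_\lambda=\mP[X_t\ge\lambda A_t\text{ for all }t]$. In every model, the strategy $\lambda\hat C$, stopped at ruin, earns at least
\[
\frac{\lambda p_\lambda}{2+\ln\Gamma}\,V_X .
\]
\end{Satz}

\begin{proof}
Every dividend strategy satisfies $C_{t\wedge\tau}\le\sup_{s\le t}X_s$. By independence,
\[
c'_t:=\mE[c_t\one_{\{t<\tau\}}\mid\F_t]=\mE[c_t\one_{\{t<\tau\}}\mid\F_\infty] .
\]
So a progressively measurable version of $c'$ is admissible for the income $A$, and it has the same return. Hence $V_X\le V$. The strategy $\lambda\hat C$ is never ruined on the event defining $p_\lambda$, and this event is independent of $\F_\infty$. Its return is therefore at least $\lambda p_\lambda V^{\hat C}$. Now apply Theorem \ref{upper}.
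\end{proof}

\begin{Bsp}
Let $X-x$ be a L\'evy process with mean $\mu t$, $0<\mu<\xi$, and finite variance $\sigma^2t$. This includes the Brownian risk model of \cite{E15}. Doob's inequality gives
\[
x+\mu t\le A_t\le x+\mu t+2\sigma\sqrt t .
\]
Hence $\Gamma\le\xi/\mu$. By the strong law of large numbers, $p_\lambda\to1$ as $x\to\infty$ for every $\lambda<1$. For a large initial capital, the guaranteed factor is thus at most $2+\ln(\xi/\mu)+o(1)$, uniformly over all independent interest rate models.
\end{Bsp}

\begin{Bem}
We have determined the leading term of $\rho$ for large $\Gamma$, and the first-order term of its worst case over all curves for a linear income with $\xi$ close to $\mu$. We do not know its exact value in between. Nor do we know whether the lower bound of Theorem \ref{lower} persists if the model is known to be Gaussian. The rules of this paper are designed for an unknown model, and we do not claim that they are optimal in any single one, such as the Vasicek model.
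\end{Bem}

\end{document}
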